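# Return Maps of Signed DeGroot–Friedkin Dynamics on Fixed Networks Approximate Every Smooth Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DeGroot–Friedkin (DF) dynamics with repelling interactions when centralities may be negative. Given any $C^1$ map of a cube of any dimension into its interior, and any accuracy, we construct a fixed signed network for which an iterate of the self-appraisal map approximates the given map in $C^1$, in affine coordinates on a trapping region. The relative interaction matrix is stochastic Perron–Frobenius, the region is reached from an open set of initial self-weights in the simplex, and every discussion along these trajectories ends in consensus. Social power can therefore be chaotic with any number of expanding directions, or have any finite number of coexisting attracting cycles. These properties persist under small perturbations of the network, and with interdependent topics whose logic matrices are close to a common eventually stochastic one. The network size and the order of the iterate depend on the map and the accuracy. Self-weights leave $[0,1]$ but remain in $(-2,3)$.

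## I. Introduction

Groups rarely decide only once, and the influence a member had on one decision affects the confidence she brings to the next. The DeGroot–Friedkin (DF) model [4] describes this feedback by alternating DeGroot averaging [2] with reflected appraisal [3]. Its theory is largely a theory of convergence. On an irreducible cooperative network, social power tends to a limit determined by eigenvector centrality [4]. The update is a mirror descent for a convex function [6], and contraction arguments extend to switching networks [5].

Antagonism can be introduced through repelling interactions [7]. The closest work to ours is that of Luan, Razaq, Wu, and Altafini [1], who formulate a repelling DF model with interdependent topics on the hyperplane of self-weights summing to one. They assume that the relative interaction matrix is stochastic Perron–Frobenius (SPF) and satisfies a single-leader contractivity (SLC) condition. They show that SLC makes all centralities positive and, under a further spectral condition, that self-weights starting in the simplex stay there and converge. They ask how far these requirements can be weakened while the model remains well posed.

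One might expect simple behavior to survive. The self-appraisal map depends on the network only through its centrality vector. Each agent applies a Möbius map to her own self-weight, and the agents are coupled only by one normalizing scalar.

We show that, without SLC, this map is universal. Every smooth map of a cube into its interior is approximated by a return map of the DF dynamics on some fixed SPF network, along trajectories that start in the simplex and on which every discussion reaches consensus. Well-posedness of a trajectory therefore places no bound on the number of its unstable directions.

Universality theorems are known for competing species [8], replicator dynamics [9], and renormalized iterates of diffeomorphisms [10]. Our formulation through rescaled iterates follows [10]. In those settings one may choose functions or a whole interaction matrix, whereas here each agent contributes a single number. Two steps of our proof borrow known ideas: magnifying a flat return until its quadratic term is visible, as for homoclinic tangencies [11], and treating uncertain gains by analytic interpolation [12].

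The construction is an existence proof. We give no bound on the network size, the weights, or the return time. The prescribed dynamics appear as a fine modulation of a periodic pattern in which pairs of agents take power in turn.

Section II collects preliminaries, and Section III states the model and the main theorem. Section IV proves universality for a reduced map. Section V realizes that map on a signed network, and Section VI concludes. The main technical construction is in the Appendix.

## II. Preliminaries

### A. Notation

Let $\mathbf 1$ be the vector of ones and $e_j$ the $j$-th basis vector. Set $\mathcal H_n=\{x\in\mathbb R^n:\mathbf 1^\top x=1\}$, $\Delta_n=\{x\in\mathcal H_n:x\ge0\}$, and $\mathcal B_d=[-1,1]^d$. We use the maximum norm for vectors and the induced norm for matrices and derivatives. Write $\operatorname{osc}(o)=\max_i o_i-\min_i o_i$.

### B. Spectral Properties

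**Definition 1** ([1]). A real matrix $A$ is *SPF* if $A\mathbf 1=\mathbf 1$, the eigenvalue $1$ is simple, and all other eigenvalues have modulus less than one. It is *eventually stochastic (ES)* if, in addition, it has a positive left eigenvector for the eigenvalue $1$.

### C. Emulation

Fix a $C^1$ map $f:\mathcal B_d\to\operatorname{int}\mathcal B_d$ and $\varepsilon>0$. Without loss of generality, $\varepsilon<\operatorname{dist}(f(\mathcal B_d),\partial\mathcal B_d)$.

**Definition 2.** Let $\Phi$ be a $C^1$ map from an open subset of an affine space $\mathcal A$ into $\mathcal A$, and let $\iota$ be an affine map from $\mathcal B_d$ into its domain. The pair $(\Phi,\iota)$ *emulates* $f$ if there are affine coordinates $(u,w)$ on $\mathcal A$, with $u\in\mathbb R^d$, whose unit cube $\mathcal N$ lies in the domain of $\Phi$ and in which

$$
\|\Phi(u,w)-(f(u),0)\|_{C^1(\mathcal N)}<\varepsilon,\qquad \max_{u\in\mathcal B_d}\|\Phi(\iota(u))-(f(u),0)\|<\varepsilon. \tag{1}
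$$

Emulation persists under small $C^1$ perturbations of $\Phi$. It implies that $\Phi$ maps $\mathcal N\cup\iota(\mathcal B_d)$ into $\operatorname{int}\mathcal N$.

**Lemma 1 (Thickening).** Suppose that $\Phi$ takes values in an affine subspace $\mathcal A_0$ and that (1) holds in affine coordinates on $\mathcal A_0$. The map $\iota$ need not take values in $\mathcal A_0$. Then $(\Phi,\iota)$ emulates $f$ on $\mathcal A$.

*Proof:* Add transversal coordinates whose basis vectors have length $\sigma$. The new components of $\Phi$ vanish, and the old ones change by $o(1)$ in $C^1$ as $\sigma\to0$. ∎

## III. Model Formulation and Main Result

Let $R\in\mathbb R^{n\times n}$ have zero diagonal and unit row sums. On an issue with self-weights $x\in\mathcal H_n$, opinions are repeatedly multiplied by

$$
W(x)=\operatorname{diag}(x)+(I-\operatorname{diag}(x))R .
$$

Call $x$ *admissible* if $W(x)$ is SPF, that is, if the discussion reaches consensus from all initial opinions. The next self-weight vector $\phi(x)$ is then the normalized left eigenvector of $W(x)$ for the eigenvalue $1$. If $r^\top R=r^\top$, direct substitution gives

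$$
\phi_i(x)=\frac{\kappa r_i}{1-x_i},\qquad \frac1\kappa=\sum_j\frac{r_j}{1-x_j}, \tag{2}
$$

whenever these expressions are defined. The scale of the centrality vector $r$ is irrelevant, so we do not normalize it.

In the multi-topic model of [1], agent $i$ has a logic matrix $C_i$ with unit row sums, and $W(x)$ is replaced by $\operatorname{blkdiag}(C_1,\dots,C_n)(W(x)\otimes I)$. The update sums its normalized dominant left eigenvector over topics.

**Theorem 1 (Universality).** For every $C^1$ map $f:\mathcal B_d\to\operatorname{int}\mathcal B_d$ and every $\varepsilon>0$, there exist integers $n,P$, an SPF matrix $R\in\mathbb R^{n\times n}$ with zero diagonal, and an affine map $\iota:\mathcal B_d\to\Delta_n$ such that the following statements hold.

1. The pair $(\phi^P,\iota)$ emulates $f$ on $\mathcal H_n$, on a cube $\mathcal N$.
2. Every trajectory starting in $\mathcal N\cup\iota(\mathcal B_d)$ is admissible at every issue and stays in $(-2,3)^n$.
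3. Statements 1 and 2 persist under small perturbations of $R$ that preserve its diagonal and row sums. They also hold in the multi-topic model when all $C_i$ are sufficiently close to a given ES matrix.

The proof is completed in Section V.

**Corollary 1 (Chaos and multistability).** Each of the following occurs for a nonempty relatively open set of zero-diagonal SPF matrices, along trajectories that are admissible at every issue.

1. For any given $k$, trajectories from an open subset of $\Delta_n$ enter a compact trapping region of an iterate $\phi^P$. On it, $\phi^P$ has topological entropy at least $k\log2$, and every orbit has a $k$-dimensional exponentially expanded tangent subspace.
2. For any given positive integers $p_1,\dots,p_k$, an iterate $\phi^P$ has distinct attracting cycles of these periods, each attracting an open subset of $\Delta_n$.

*Proof:* For Statement 1, identify $\mathbb R^{2k}$ with $\mathbb C^k$. Choose $f$ with $f_i(u)=u_i^2/(2|u_i|^2)$ on the product of the annuli $1/4\le|u_i|\le3/4$. The part of $\mathcal N$ above this product is a trapping region for small $\varepsilon$.

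Let $\vartheta$ be the angles and $\omega$ the remaining coordinates, centered at the core torus. Then $\phi^P$ is $C^1$-close to $(\vartheta,\omega)\mapsto(2\vartheta,0)$. The cone $\|d\omega\|\le\|d\vartheta\|$ is therefore invariant and is expanded by at least $3/2$. On the universal cover, $2^{-j}\vartheta\circ\phi^{jP}$ converges uniformly to a semiconjugacy with the doubling map of the $k$-torus. It is homotopic to $\vartheta$, hence onto, which gives the entropy bound.

For Statement 2, choose $f$ to permute a finite set with the required cycles and to be locally constant near that set. Apply the contraction principle near each cycle. In both cases, a neighborhood of a suitable $\iota(u)$ supplies the initial conditions. ∎

**Remark 1.** Such behavior requires $R$ not to be ES. If $r>0$, formula (2) preserves $\Delta_n$ and all its trajectories there converge [1, Thm. 1 and its proof]. In particular, SLC fails for our networks. We claim admissibility along the stated trajectories, and not on all of $\Delta_n$.

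## IV. Universality of a Reduced Map

### A. Flat Blocks

Consider finitely many *types* $j$, each standing for an even number $m_j$ of identical agents with centrality $r_j\ne0$. Given $\bar r,M>0$, define $F(x,k)=(x',\kappa)$ by

$$
x_j'=\frac{\kappa r_j}{1-x_j},\qquad \frac1\kappa=\bar r+Mk+\sum_j\frac{m_jr_jx_j}{1-x_j}. \tag{3}
$$

Here $\bar r$ is the total centrality and $k$ is the previous normalizer. The term $Mk$ will later be produced by many agents of small centrality. With $p=\bar r-\sum_jm_jr_j$, equation (3) gives

$$
\kappa(p+Mk)+\sum_jm_jx_j'=1. \tag{4}
$$

Each type is assigned an interval $\mathcal I_j$ of length four, either $(-1,3)$ or $(-7/5,13/5)$. A state is *regular* if $x_j\in\mathcal I_j\setminus\{1\}$ for all $j$ and $1/\kappa>0$.

Time will be divided into $N$ blocks, indexed cyclically by $t$. Block $t$ has its own *carrier* types $(t,0),\dots,(t,K)$, each of multiplicity two. Let $O_t$ be the state with $x_{(t-1,0)}=1/2$ and all other coordinates, including $k$, equal to zero. Put

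$$
V_tv=\sum_{j=1}^Kv_j\,(e_{(t-1,j)}-e_{(t-1,0)}),\qquad v\in\mathbb R^K .
$$

For a state near $O_t$, define $z_{t,j}=(1-x_{(t,j)})/r_{(t,j)}$, evaluated after $T$ applications of $F$. Let $Z_t(v)=(z_{t,j}(O_t+V_tv))_{j=0}^K$.

**Proposition 1 (Flat blocks).** For all $K,N\ge3$ and $T=4K+7$, there is a system (3), with centralities $r^0$, such that the following statements hold for every $t$.

1. The states $F^s(O_t)$, $0\le s<T$, are regular. In $F^T(O_t)$, the carriers of block $t$ have $x_j=1$ and all other types have $x_j\in\mathcal I_j\setminus\{1\}$.
2. $Z_t'(0)=0$, and the map $r\mapsto(Z_t(0),Z_t'(0))_{t=1}^N$ is a submersion at $r^0$.
3. $\partial^2Z_{t,0}/\partial v_3^2(0)\ne0$.

The proof is in the Appendix. Statement 2 lets us prescribe the first-order behavior of each block at a very small scale. The next application of $F$, which is close to a pole, magnifies it.

### B. The Rescaled Block Maps

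Near $O_t$, write states as $O_t+\delta V_tv+\delta^2w$, where $w$ has zero entries at the types $(t-1,1),\dots,(t-1,K)$.

**Lemma 2 (Rescaling).** Let $\lambda_{t,0},\dots,\lambda_{t,K}$ be affine functions on $\mathbb R^K$. Suppose the collection $A$ of linear parts of the $\lambda_{t,j}$, $j\ge1$, is sufficiently small. There are centralities $r(\delta)$ such that, as $\delta\to0$, the map $F^{T+1}$ from the coordinates at $O_t$ to those at $O_{t+1}$ converges to

$$
v_j'=\frac{H}{\lambda_{t,j}(v)},\qquad w'=H\omega_{t+1},\qquad H=\lambda_{t,0}(v)+Q_t(v)+\mu_t(w). \tag{5}
$$

Convergence is in $C^1$ on compact sets where $H>0$ and the denominators are nonzero. There, $F$ is applied only to regular states when $\delta$ is small. The quadratic forms $Q_t$, linear forms $\mu_t$, and vectors $\omega_t$ depend only on $A$, and do so continuously. At $A=0$, $Q_t(e_3)\neq0$.

*Proof:* Use a smooth local right inverse of the submersion in Proposition 1 to impose

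$$
Z_{t,0}(0)=2\delta^2\lambda_{t,0}(0),\quad Z_{t,0}'(0)=2\delta\lambda_{t,0}',\quad Z_{t,j}(0)=\delta\lambda_{t,j}(0),\quad Z_{t,j}'(0)=\lambda_{t,j}'
$$

for $j\ge1$. At $\delta=0$ the resulting centralities depend only on $A$. At those centralities, set $Q_t(v)=\frac14Z_{t,0}''(0)[v,v]$ and $\mu_t=\frac12z_{t,0}'(O_t)$. Taylor's formula gives

$$
z_{t,0}=2\delta^2(H+O(\delta)),\qquad z_{t,j}=\delta(\lambda_{t,j}(v)+O(\delta)).
$$

In the last step, $1/\kappa=2\sum_{j=0}^K1/z_{t,j}+O(1)$, so $\kappa=\delta^2(H+O(\delta))>0$. Carrier $(t,j)$ receives the value $\kappa/z_{t,j}$, which yields $v_j'$.

The new $k$, and the new value of each type that is not a carrier of block $t$, equal $\kappa$ times a quantity that tends to a constant. By (4), so does $\sum_{j=0}^Kx'_{(t,j)}-1/2$. This yields $w'$. All remainders are smooth in $(\delta,v,w)$ up to $\delta=0$. Regularity follows from Statement 1 of Proposition 1 and $z_{t,j}\ne0$. ∎

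### C. Programming the Blocks

**Proposition 2 (Reduced universality).** There are $K$, $N$, and $\lambda_{t,j}$ such that, for all small $\delta$ and $P=N(T+1)$, a pair $(F^P,\iota)$ emulates $f$ along regular orbits. The states $\iota(u)$ satisfy $k=0$, $x\ge0$, and $\sum_jm_jx_j=1$.

*Proof:* *Step 1: an ideal machine.* Consider maps

$$
(q,\xi)\mapsto(c_t\xi_1^2,\ \Lambda_t(q,\xi)),\qquad q\in\mathbb R,\quad \xi\in\mathbb R^{K-2}, \tag{6}
$$

with given $c_t\ne0$ and freely chosen affine $\Lambda_t$. Approximate $f$ in $C^1$ by a polynomial map $\tilde f$. Since $4ab=(a+b)^2-(a-b)^2$, one can compute $\tilde f(u)$ by successively squaring affine combinations of $u$ and of earlier squares. We may assume that at least one square is used.

Let $\xi$ consist of $\xi_1$, the vector $u$, and one entry for each square. Use three blocks per square. The first loads its argument into $\xi_1$. The second puts $c_t\xi_1^2$ into $q$ and clears $\xi_1$. The third stores the square. A final block replaces $u$ by $\tilde f(u)$ and clears everything else.

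This fixes $K,N\ge3$ independently of the $c_t$. The composition emulates $f$, starting from the states in which only $u$ is nonzero.

*Step 2: general quadratic forms.* Apply Proposition 1 with these $K,N$, and take $c_t=Q_t(e_3)$ at $A=0$. Consider

$$
(q,\xi)\mapsto\bigl(Q_t(q\mathbf 1+(0,0,\xi)),\ \Lambda_t(q,\xi)\bigr). \tag{7}
$$

Measure $\xi_1$ in units of $\sigma$ and all other coordinates in units of $\sigma^2$. As $\sigma\to0$, the first component tends to that of (6), while the second remains an arbitrary affine map. Hence a composition of maps (7) emulates $f$, with initial states $(0,\xi(u))$. Fix these $\Lambda_t$.

*Step 3: realization by (5).* For large $g$, define $q=v_1-g$ and $\xi_i=v_{i+2}-v_1$. Choose

$$
\lambda_{t,1}=\lambda_{t,2}=1,\qquad \lambda_{t,i+2}=1-\Lambda_{t,i}(q,\xi)/g .
$$

Then $A=O(1/g)$, and $Q_t,\mu_t,\omega_t$ are determined. Set

$$
\lambda_{t,0}(v)=g+Q_t(v-g\mathbf 1)-Q_t(v)+\mu_t(\omega_t)\bigl[g^2(v_2-v_1)-v_1\bigr],
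$$

which is affine in $v$.

Let $\mathcal S_t=\{v_1=v_2,\ w=v_1\omega_t\}$, with coordinates $(q,\xi)$. The map (5) takes values in $\mathcal S_{t+1}$. On $\mathcal S_t$ it reads

$$
q'=Q_t(q\mathbf 1+(0,0,\xi)),\qquad \xi_i'=\frac{(g+q')\Lambda_{t,i}}{g-\Lambda_{t,i}} .
$$

This converges to (7) as $g\to\infty$, and $H=g+q'>0$.

Take as initial state $w=0$ and $v=g\mathbf 1+(0,1/g,\xi(u))$. The bracket in $\lambda_{1,0}$ vanishes there, so its image converges to the image of $(0,\xi(u))$ under (7). Fix $g$ large and apply Lemma 1, followed by Lemma 2. Since $v>0$, the state $\iota(u)=O_1+\delta V_1v$ has the required properties for small $\delta$. ∎

## V. Realization on a Signed Network

### A. From Types to Agents

For $r\in\mathbb R^\nu$, consider the map

$$
\Phi_i(x)=\frac{\kappa r_i}{1-x_i},\qquad \frac1\kappa=1+\sum_{j=1}^\nu\frac{r_j}{1-x_j}. \tag{8}
$$

From now on, regularity also requires $\prod_i(1-x_i)>0$.

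**Lemma 3 (Individual agents).** There are $\nu$ and $r$ such that $x=0$ is regular and a pair $(\Phi^P,\iota)$ emulates $f$ on $\mathbb R^\nu$ along regular orbits, with $\iota(\mathcal B_d)\subset\Delta_\nu$.

*Proof:* First replace each type by its $m_j$ agents. In one step, the difference between two agents $i,i'$ of the same type is multiplied by $\kappa r_i/((1-x_i)(1-x_{i'}))$.

Consider this factor on orbits where agents of each type agree. During the first $T$ steps of a block, it is smooth in $(\delta,v,w)$. In the last step, it is a smooth function times $\delta^{-2}$ for carrier $(t,0)$, times $1$ for the other carriers of that block, and times $\delta^2$ for all other types. Each type is a carrier at most once and $N\ge3$. The product over $P$ steps is thus $O(\delta^2)$ in $C^1$.

Fix $\delta$ small, and then measure the differences in sufficiently small units. Emulation is preserved. Agents of one type lie on the same side of $1$, so the even multiplicities give $\prod_i(1-x_i)>0$.

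Next replace $k$ by $2b$ agents with interval $(-1,3)$. Give half of them centrality $\rho+(p-1)/(2b)$ and half $-\rho+(p-1)/(2b)$, where $2b\rho^2=M$. Then $1+\sum_ir_i=\bar r>0$, and (8) becomes $1/\kappa=\bar r+\sum_ir_ix_i/(1-x_i)$.

For the new agents, use the variables $k_i=x_i/r_i$. They satisfy $k_i'=\kappa/(1-r_ik_i)$ and contribute $\sum_ir_i^2k_i/(1-r_ik_i)$ to $1/\kappa$. Write $k_i=k+\sigma w_i$, with $w_i=0$ for the first of them. The $P$-step map differs from the previous one, extended by zero, by $O(\sigma+\rho/\sigma)$ in $C^1$, with constants independent of $b$. Choose $\sigma$ small and then $b$ large. The new agents start at zero. ∎

### B. Simultaneous Stabilization

It remains to find one network on which all these states are admissible. The difficulty is that the gains $y_i=1-x_i$ change sign along the orbit.

**Lemma 4 (Gains of both signs).** Let $\nu\ge2$ and $r,c\in\mathbb R^\nu$. Let $\mathcal Y\subset\mathbb R^\nu$ be a compact set on which

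$$
|y_i-c_i|<2\ \text{ for all } i,\qquad \prod_iy_i>0,\qquad 1+\sum_ir_i/y_i>0 .
$$

Write $Y=\operatorname{diag}(y)$. There are real matrices $A_1,\dots,A_l$, $l\geq1$, such that, for every $y\in\mathcal Y$, the system

$$
e(t+1)=e(t)+(Y+\mathbf 1r^\top)u(t),\qquad u(t)=-e(t)-\sum_{i=1}^lA_iu(t-i) \tag{9}
$$

is exponentially stable.

*Proof:* Choose $q\in(0,1)$ with $|y_i-c_i|<1+q$ on $\mathcal Y$. Put $Z_0(w)=(w^{-1}+qw)I-\operatorname{diag}(c)$. The diagonal entries $1+(y_i-c_i)w+qw^2$ of $w(Z_0(w)+Y)$ have no zeros in $|w|\le1$.

There is a real path $\Gamma$ from $\Gamma(0)=Z_0(1)$ to $\Gamma(1)=\mathbf 1r^\top$ along which $\Gamma+Y$ is invertible for all $y\in\mathcal Y$. It consists of four pieces.

1. Move linearly to $\rho I$, with $\rho>\max_{\mathcal Y}\|y\|$. The matrix $\Gamma+Y$ stays positive diagonal.
2. Move within $\rho\,SO(\nu)$ to $\rho S$, where $S$ is a signed cyclic shift of determinant one.
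3. Shrink $\rho S$ to zero, using $\det(Y+aS)=\prod_iy_i+a^\nu>0$ for $a\ge0$.
4. Move to $\mathbf 1r^\top$, using $\det(Y+a\mathbf 1r^\top)=(\prod_iy_i)(1+a\sum_ir_i/y_i)>0$ for $0\le a\le1$.

By uniform approximation, we may take $\Gamma$ polynomial with the same endpoints. Invertibility then holds on a complex neighborhood of $[0,1]$.

Let $a(w)=1-((1-w)/2)^\alpha$. It maps the closed unit disc to within $\alpha\pi/2$ of $[0,1]$, and $a(1)=1$. As $\alpha\to0$, it tends to zero uniformly outside any neighborhood of $w=1$. Define

$$
Z(w)=Z_0(w)+\Gamma(a(w))-\Gamma(0).
$$

In a small fixed neighborhood of $1$, the matrix $Z(w)+Y$ is close to $\Gamma(a(w))+Y$. Outside it, $w(Z(w)+Y)$ is close to $w(Z_0(w)+Y)$ for small $\alpha$. Hence $w(Z(w)+Y)$ is invertible on the closed disc. This remains true when $a$ is replaced by a uniformly close real polynomial with $a(1)=1$.

The matrix polynomial $w(Z(w)-\mathbf 1r^\top)$ equals $I$ at $0$ and vanishes at $1$. Write it as $(1-w)(I+\sum_iA_iw^i)$. A mode of (9) with eigenvalue $1/w$, $0<|w|\le1$, would give $w(Z(w)+Y)u=0$ with $u\ne0$, which is impossible. ∎

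### C. Proof of Theorem 1

Take the $\nu$ *main* agents from Lemma 3. Choose a compact set of regular states that contains $0$ and a neighborhood of all states visited from the emulating cube and from $\iota(\mathcal B_d)$. Apply Lemma 4 to the corresponding set $\mathcal Y$, with $c_i$ the midpoint of $1-\mathcal I_i$.

*A network with self-loops.* Let $o\in\mathbb R^\nu$ be the opinions of the main agents. Add a *reservoir* node with opinion $o_0$ and *memory* nodes with opinion vectors $o^1,\dots,o^l\in\mathbb R^\nu$. Define

$$
\begin{aligned}
u&=o_0\mathbf 1-o-\textstyle\sum_iA_i(o^i-o_0\mathbf 1),\\
o^+&=o+Yu,\qquad o_0^+=o_0-r^\top u,\\
(o^1)^+&=o_0^+\mathbf 1+u,\qquad (o^{i+1})^+=o_0^+\mathbf 1+o^i-o_0\mathbf 1 .
\end{aligned}
$$

Call this matrix $\widehat W(y)$, and let $\widehat R=\widehat W(\mathbf 1)$. The matrix $\widehat R$ has unit row sums, has zero diagonal at the main agents, and conserves $r^\top o+o_0$. Moreover, $\widehat W(y)$ is its influence matrix when the main self-weights are $1-y_i$ and the auxiliary ones are zero.

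The differences $o-o_0\mathbf 1$ and $o^i-o_0\mathbf 1$ evolve as $e(t)$ and $u(t-i)$ in (9). By compactness, there is an integer $b$ such that $\widehat W(y)^b$ contracts $\operatorname{osc}$ by a factor $1/4$ for every $y\in\mathcal Y$.

*Removing the self-loops.* Replace each auxiliary node by $m$ copies. Every agent divides the weight assigned to an auxiliary node equally among its copies, excluding herself. The resulting matrix $R$ has zero diagonal and unit row sums. It has a left fixed vector equal to $r$ on the main agents, $1/m$ on the reservoir copies, and zero on the memory copies.

Suppose the main gains lie in $\mathcal Y$ and the auxiliary self-weights are $O(\sigma+1/m)$. Then $W(x)$ is within $O(\sigma+1/m)$ of the matrix that averages over copies, applies $\widehat W(y)$, and copies the result back. Both matrices have unit row sums and norms bounded independently of $m$. For small $\sigma$ and large $m$, it follows that $W(x)^b$ contracts $\operatorname{osc}$ by a factor $1/2$. Thus $W(x)$ is SPF. Taking $x=0$ shows that $R$ is SPF.

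*Proof of Statements 1 and 2.* Keep the coordinates of the main agents. Put $x_i=\sigma w_i$ for all auxiliary agents except the copies of one memory node. For those, put

$$
x_i=\sigma(w_i-w_{i-1})+\frac1m\Bigl(1-\sum\nolimits' x_j\Bigr),\qquad w_0=w_m=0,
$$

where the sum runs over all other agents. These are affine coordinates on $\mathcal H_n$. On their unit cube, the auxiliary self-weights are $O(\sigma+1/m)$.

On the main agents, (2) differs from (8) only in that the constant $1$ is replaced by the mean of $1/(1-x_i)$ over the reservoir. After one step, the reservoir self-weights are $O(1/m)$ and the memory self-weights vanish. So $\phi^P$ differs from $(\Phi^P,0)$ by $O(\sigma+1/(\sigma m))$ in $C^1$. Extend $\iota$ by zeros, choose $\sigma$ small, and then choose $m$ large. Emulation holds and the main gains remain in $\mathcal Y$, which proves both statements.

*Proof of Statement 3.* All states involved lie in a compact set, the centralities depend continuously on $R$, and both (1) and admissibility are open conditions. If all $C_i$ equal an ES matrix $C$, the multi-topic matrix $W(x)\otimes C$ is SPF on that set. It remains SPF for nearby $C_i$. As observed in [1, Prop. 3],

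$$
\operatorname{blkdiag}(C_1,\dots,C_n)(W\otimes I)(I\otimes\mathbf 1)=(I\otimes\mathbf 1)W,
$$

so the aggregated update is again $\phi$. ∎

## VI. Concluding Remarks

Under SLC, the signed DF model converges to an equilibrium determined by centrality [1]. If one requires only an SPF interaction matrix and consensus on every issue actually encountered, its return maps approximate every smooth map of a cube into its interior. A convergence theory beyond SLC therefore needs hypotheses stronger than well-posedness along the trajectory.

Our networks are large and strongly signed, and our initial states are close to an equal division of power between two agents. The construction does not determine how few agents suffice for chaos, or whether universality can be reached from uniform self-weights.

## Appendix

**Lemma 5.** If $F_0,\dots,F_K$ are linearly independent real rational functions and $\zeta_0,\dots,\zeta_K$ are distinct reals, then $\det[F_i(a+\zeta_j)]$ is a nonzero rational function of $a$.

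*Proof:* After constant row operations, $F_i(\ell)=\ell^{n_i}(1+O(1/\ell))$ at infinity, with distinct integers $n_i$. Replace column $j$ by the $j$-th divided difference. Its entries are $a^{n_i-j}\bigl(\binom{n_i}{j}+o(1)\bigr)$ as $a\to\infty$. Finally, $\det\bigl[\binom{n_i}{j}\bigr]$ is a nonzero multiple of a Vandermonde determinant. ∎

### Proof of Proposition 1

Auxiliary symbols are local to this proof. Let $\tau>0$ be small and set

$$
h=\tau^3,\qquad M=h^{-2},\qquad \bar r=\theta h,\qquad L=2K+2,
$$

so that $T=2L+3$. The constant $\theta$ is fixed in Step 2. In Steps 3 and 4, $O(\tau^i)$ denotes $\tau^i$ times a function analytic in $\tau$ near zero and in the other variables.

**Step 1: two identities.** A *round* consists of two applications of $F$. Let $c,b,a$ be the successive values of $x$. Let $\beta,\eta$ be the normalizers producing $b,a$, and let $\beta'$ be the next one. From (3),

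$$
1=\bar r\eta+M\beta\eta+\sum_jm_ja_jb_j. \tag{10}
$$

Also $\beta/\beta'=\bar r\beta+M\beta\eta+\sum_jm_ja_jb_j(1-c_j)/(1-a_j)$. Subtracting (10) gives

$$
\frac\beta{\beta'}-1=\bar r(\beta-\eta)+\sum_jm_ja_jb_j\frac{a_j-c_j}{1-a_j}. \tag{11}
$$

The $T$ steps of a block consist of an opening round, rounds $s=0,\dots,L-1$, and the first half of round $L$.

**Step 2: the types.** Block $t$ has an offset $B_t^*$. Suppressing $t$, let $J_s$ be the symmetric tridiagonal matrix with diagonal $B^*-\theta i$, $0\le i\le s$, and off-diagonal entries $1$. Put $\chi_{s+1}(\ell)=\det(\ell I-J_s)$, $\chi_0=1$, and $\chi_{-1}=0$.

Let $\zeta_{s,0}>\dots>\zeta_{s,s}$ be the eigenvalues of $J_s$. Let row $i$ of $\Psi_s$ list the squared entries of a unit eigenvector for $\zeta_{s,i}$. As $\theta\to\infty$, $\Psi_s\to I$. Fix $\theta>4$ such that all principal submatrices of $\Psi_s$, $s\le L$, are invertible.

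The number $\zeta_{s,i}$ is within $2$ of $B^*-\theta i$, and it increases strictly with $s$ by interlacing. Hence all $\zeta_{s,i}$ of a block are distinct. We take the offsets generic, so that they are also distinct across blocks. Step 6 imposes finitely many further generic conditions on the offsets.

A *band type* has multiplicity two and centrality $1/(1+h\ell)$. Each block has the following band types, each with its own parameter $\alpha$:

- the carriers $j=0,\dots,K$, with $\ell=\zeta_{L,K+2+j}+\tau\alpha$;
- two *probes of round* $s$ for every $K+1\le s\le L-1$ and $0\le i\le s$, with $\ell=\zeta_{s,i}+\tau\alpha$.

During block $t$, the carriers of block $t-1$ are called *incoming*. The normalizer at $O_t$ is

$$
\beta_t^\circ=(\bar r+2r_{(t-1,0)})^{-1}=\tfrac12+h\bigl(\tfrac12\ell_{(t-1,0)}-\tfrac14\theta\bigr)+O(h^2).
$$

To bring it back near $1$, block $t$ has three *return types*, with

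$$
\frac1{r_i}=\beta_t^\circ+h^3\Bigl(\frac1{a_i^*}+\gamma_t\Bigr),\qquad (a_i^*)=\bigl(\tfrac52,\tfrac14,-\tfrac13\bigr),\qquad (m_i)=(6,144,150).
$$

These numbers satisfy $\sum m_ia_i^*=1$ and $\sum m_ia_i^*/(1-a_i^*)=1/2$. Types with $a_i^*=5/2$ are assigned the interval $(-7/5,13/5)$, and all other types are assigned $(-1,3)$.

**Step 3: the opening round.** Start at $O_t+V_tv$. In this round, write

$$
\beta=\beta_t^\circ+h^3U,\qquad \eta=h^3E,\qquad \beta'=1+hB_0,
$$

and write $a_j=hX_j^{\rm in}$ for the incoming types. All other types start at zero, so $a_j=\eta/(1/r_j-\beta)$. This is $O(h^3)$ for band types and $O(h^2)$ for the return types of other blocks. For the return types of block $t$, it equals $a_i=E/(1/a_i^*+\gamma_t-U)$.

Equation (4) for $\eta$ and equation (3) for $\beta'$ become

$$
\sum_{i=1}^3m_ia_i=1+O(h),\qquad \sum_{i=1}^3\frac{m_ia_i}{1-a_i}=\frac12+O(h), \tag{12}
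$$

with remainders analytic in $(\tau,\alpha,\gamma,E,U,B_0,X^{\rm in})$.

Put $S=\sum m_i(a_i^*)^2/(1-a_i^*)^2$. At $(E,U-\gamma_t)=(1,0)$, the Jacobian determinant of the left sides with respect to $(E,U-\gamma_t)$ is

$$
S-\bigl(S+\tfrac12\bigr)\sum_im_i(a_i^*)^2<0 .
$$

The implicit function theorem gives

$$
(E,U-\gamma_t)=(1,0)+O(h) \tag{13}
$$

as a function of $(\tau,\alpha,\gamma,B_0,X^{\rm in})$. The state after the opening round is thus determined by $(B_0,X^{\rm in})\in\mathbb R^{K+2}$.

At $v=0$ we have $U=0$. Moreover,

$$
X_j^{\rm in}=\frac{h^2Er_j}{1-b_j}=O(h), \tag{14}
$$

because $1-b_0=\theta h\beta_t^\circ$ and $b_j=1/2+O(h)$ for $j\ge1$. Substitute this and $B_0=B_t^*$ into (12). The same Jacobian lets us solve for all $(E,\gamma_t)$ simultaneously. Fix the resulting analytic functions $\gamma_t(\tau,\alpha)=O(h)$. The orbit of $O_t$ now has $B_0=B_t^*$ exactly.

**Step 4: the remaining rounds.** In round $s$, write $\beta=1+hB_s$ and $\eta=h^2H_s$. For a band type, write $c=hX_s$. Equation (3) gives

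$$
X_{s+1}=\frac{H_s(1-hX_s)}{D_s},\qquad D_s=\ell-B_s-(1+h\ell)X_s,\qquad \frac{1-b}{r}=\frac{hD_s}{1-hX_s}. \tag{15}
$$

Initially, $X_0=X^{\rm in}$ for incoming types and $X_0=O(h^2)$ for the other band types. For return types, $b$ tends to one of $2,-4/3,8/3,3/2$ as $\tau\to0$, so $a=O(h^2)$. Equations (10) and (11) therefore read

$$
\begin{aligned}
\beta H_s&=1-2h\sum_{\rm band}bX_{s+1}+O(h^2),\\
\frac{B_s-B_{s+1}}{\beta'}&=\theta+2h\sum_{\rm band}\frac{bX_{s+1}(X_{s+1}-X_s)}{1-hX_{s+1}}+O(h).
\end{aligned} \tag{16}
$$

Here the remainders involve only $B_s$, $H_s$, and the values of the return types, besides the parameters.

Write $B_s=B^*-\theta s+\tau\widehat B_s$, and put $Y=\tau X_{s+1}$ for each probe of round $s$. We claim that $\widehat B_s$, $H_s$, these $Y$, and all remaining $X$-values are analytic in $(\tau,\alpha,\widehat B_0,X^{\rm in})$ near $\tau=\widehat B_0=0$, $X^{\rm in}=0$. This holds for all $\alpha$ for which the quantities $1/Y$ in (18) below are nonzero.

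Argue by induction on $s$. At $\tau=0$ we have $H_s=1$, and a type with $X_0=0$ has $X_s=\chi_{s-1}/\chi_s$ and $D_s=\chi_{s+1}/\chi_s$. By Step 2, $D_s$ vanishes only for the block's probes of round $s$ and, when $s=L$, for its carriers.

For such a type, let $\psi$ be the corresponding unit eigenvector of $J_s$. Its entries are nonzero, and $X_{i+1}=\psi_i/\psi_{i+1}$ for $i<s$. Differentiating $X_{i+1}=H_i/(\ell-B_i-X_i)$ gives

$$
\psi_{i+1}^2dX_{i+1}=\psi_i\psi_{i+1}dH_i+\psi_i^2(dB_i+dX_i-d\ell).
$$

Summing, with $dX_0=0$, yields

$$
\psi_s^2\,dD_s=d\ell-\sum_{i\le s}\psi_i^2\,dB_i-\sum_{i<s}\psi_i\psi_{i+1}\,dH_i. \tag{17}
$$

For a probe of round $s$, the ratio $D_s/\tau$ is analytic. If it is nonzero, the first equation of (16) determines $H_s=1+O(\tau^2)$, and $Y$ is analytic. The second equation then makes $\widehat B_{s+1}$ analytic. At $\tau=0$,

$$
\frac1Y=\frac{\alpha-\sum_{i\le s}\psi_i^2\widehat B_i}{\psi_s^2},\qquad \widehat B_{s+1}=\widehat B_s-2\sum_{\text{probes of round }s}Y^2. \tag{18}
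$$

In the next round, the probe has $X_{s+2}=-\tau/Y+O(\tau^2)$ and contributes only $O(h)$ to (16). This completes the induction.

By (15), the carrier outputs $\widehat z_j=z_{t,j}/\tau^4$ are also analytic. At $\tau=0$, they equal the first expression in (18) with $s=L$.

The system (18) is triangular. At $\widehat B_0=0$, we may therefore use arbitrary nonzero values of the $Y$'s, and arbitrary values of the $\widehat z_j$'s, as independent parameters in place of the $\alpha$'s.

**Step 5: first derivatives.** Let a dot denote differentiation, at the orbit of $O_t$, in the direction $(dB_0,dX^{\rm in})=(\dot B_0,\pi/h)$. Dotted quantities are linear forms in $(\dot B_0,\pi)\in\mathbb R^{K+2}$. We compute their limits as $\tau\to0$ by induction in (15) and (16).

For an incoming type $j$, we have $h\dot X_s\to\pi_j/\chi_s(\ell_j)^2$. For the other band types, $\dot X_0\to0$ and $\dot X_s$ stays bounded, except that a probe in its own round has $\tau\dot Y\to-Y^2\dot D_s$. By (13), the return types have bounded dotted values, so the remainders in (16) contribute nothing. In the limit,

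$$
\begin{aligned}
\dot H_s&=-2\sum_{j=0}^K\frac{\pi_j}{\chi_{s+1}(\ell_j)^2},\\
\dot B_{s+1}&=\dot B_s-2\sum_{j=0}^KG_s(\ell_j)\pi_j+4\sum_{\text{probes of round }s}Y^3\dot D_s,
\end{aligned} \tag{19}
$$

where

$$
G_s=\frac{2\chi_s}{\chi_{s+1}^3}-\frac{\chi_{s-1}}{\chi_s\chi_{s+1}^2}-\frac1{\chi_s\chi_{s+1}} .
$$

The forms $\dot D_s$ are given by (17) with $d\ell=0$. For carriers, $\dot z_{t,j}/h\to\dot D_L$.

Each coefficient of $\dot z_{t,j}/h$ is an analytic function of $(\tau,\alpha)$ divided by a power of $\tau$. It has a finite limit for every allowed $\alpha$, so it is itself analytic.

**Step 6: flatness and submersion.** Fix $K+1\le s\le L-1$. We claim that the forms $\dot D_s$, taken at the $s+1$ eigenvalues of $J_s$, span all linear forms in $(\dot B_0,\pi)$, whatever the probe parameters are.

Multiply (17) by $\Psi_s^{-1}$. The span contains the forms $\dot B_i+\sum_{k<s}\Theta_{ik}\dot H_k$, $0\le i\le K+1$, where $\Theta$ depends only on $s$ and $\theta$. These forms involve no probes, because the first probes affect only $\dot B_{K+2}$.

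The form with $i=0$ has coefficient one on $\dot B_0$. The successive differences are $-2\sum_jF_i(\ell_j)\pi_j$, $0\le i\le K$, where

$$
F_i=G_i+\sum_{k<s}\frac{\Theta_{i+1,k}-\Theta_{ik}}{\chi_{k+1}^2}.
$$

At a root of $\chi_{i+1}$, only $F_i$ has a triple pole. Hence the $F_i$ are linearly independent.

Each $F_i$ is a fixed rational function of $\ell-B_t^*$. The numbers $\ell_j-B_t^*$ are distinct constants shifted by $B_{t-1}^*-B_t^*$. By Lemma 5, $\det[F_i(\ell_j)]\ne0$ for generic offsets. This proves the claim.

The two probes at an eigenvalue enter (19) through $Y_1^3+Y_2^3$, which is a submersion from pairs of nonzero reals onto $\mathbb R$. The probes of round $s$ can therefore make $\dot B_{s+1}$ any linear form. By triangularity, the map from the $Y$'s to $(\dot B_{K+2},\dots,\dot B_L)$ is a surjective submersion.

The carrier forms $\dot D_L$ depend on these forms through an invertible affine map, by (17) and the invertibility of the last $(K+1)\times(K+1)$ principal block of $\Psi_L$. At $\tau=0$, the parameters $\alpha$ of one block do not affect any other block. Consequently,

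$$
\alpha\mapsto\bigl(z_{t,j}/\tau^4,\ \dot z_{t,j}/h\bigr)_{t,j} \tag{20}
$$

is a surjective submersion at $\tau=0$. Any zero $\alpha^0$ continues to zeros $\alpha(\tau)\to\alpha^0$ at which (20) is still a submersion.

The map $F$ is a local diffeomorphism at regular states, since $(x',\kappa)$ smoothly determines first $x$ and then $k$. Hence $v\mapsto(B_0,X^{\rm in})$ has injective derivative. Composing with this derivative proves Statement 2.

Statement 1 follows from Steps 3 and 4. The normalizers are positive, and only the carriers of block $t$ at the final step have $x=1$. As $\tau\to0$, the values of band types tend to $0$, $1/2$, or $1$. Those of return types tend to $0$, $1$, $2$, $a_i^*$, or $2/(1-a_i^*)$. All of these lie in the assigned intervals.

**Step 7: curvature.** At $\tau=0$, let primes denote derivatives with respect to $\widehat B_0$. By Step 6, there is an eigenvalue of $J_{L-1}$ at which $(1/Y)'\neq0$. By (18), its two probes share the values $n_1=(1/Y)'$ and $n_2=(1/Y)''$. Their contribution to $\widehat B_L''$ is

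$$
-12\,(Y_1^4+Y_2^4)\,n_1^2+4\,(Y_1^3+Y_2^3)\,n_2 .
$$

We can vary $Y_1^4+Y_2^4$ while keeping $Y_1^3+Y_2^3$ and the $\widehat z_j$ fixed. Since $\widehat z_0$ has coefficient $-1$ on $\widehat B_L$, the zero $\alpha^0$ can be chosen with $\widehat z_0''\ne0$ in every block.

Finally, differentiate at $v=0$ in the direction $h^3e_3$. Then $d(1/\beta)=h^3(2r_{(t-1,3)}-8r_{(t-1,0)})$ in the opening round, so $dU\to3/2$. The incoming types have $db_j=O(h^3)$. Equations (13) and (14) give, for a constant $C$,

$$
|dE|+|dU|\le Ch\bigl(|dB_0|+\|dX^{\rm in}\|\bigr),\qquad \|dX^{\rm in}\|\le Ch\,(1+|dE|).
$$

It follows that $dB_0\neq0$ and $\|dX^{\rm in}\|/|dB_0|\to0$. Thus this direction tends to the $\widehat B_0$-axis in the coordinates $(\widehat B_0,X^{\rm in})$.

The first derivative of $\widehat z_0$ vanishes at $\alpha(\tau)$. Its second derivative along the curve is therefore its Hessian evaluated on the tangent vector, which is nonzero for small $\tau$. This proves Statement 3. ∎

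## References

[1] Y. Luan, M. A. Razaq, X. Wu, and C. Altafini, "Signed DeGroot–Friedkin dynamics with interdependent topics," arXiv:2604.12685, 2026.

[2] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, pp. 118–121, 1974.

[3] N. E. Friedkin, "A formal theory of reflected appraisals in the evolution of power," *Admin. Sci. Quart.*, vol. 56, pp. 501–529, 2011.

[4] P. Jia, A. MirTabatabaei, N. E. Friedkin, and F. Bullo, "Opinion dynamics and the evolution of social power in influence networks," *SIAM Rev.*, vol. 57, pp. 367–397, 2015.

[5] M. Ye, J. Liu, B. D. O. Anderson, C. Yu, and T. Başar, "Evolution of social power in social networks with dynamic topology," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] A. Halder, "DeGroot–Friedkin map in opinion dynamics is mirror descent," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[7] G. Shi, C. Altafini, and J. S. Baras, "Dynamics over signed networks," *SIAM Rev.*, vol. 61, 2019.

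[8] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, pp. 5–7, 1976.

[9] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," in *Proc. Conf. Learning Theory*, 2021.

[10] D. Turaev, "Maps close to identity and universal maps in the Newhouse domain," *Commun. Math. Phys.*, vol. 335, 2015.

[11] J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*. Cambridge Univ. Press, 1993.

[12] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.
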